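# Neural Actor-Critic Algorithms Provably Collapse to Depth-Zero Trees in IBMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Trees (DTs) can be learned by Reinforcement Learning (RL) in an Iterative Bounding Markov Decision Process (IBMDP), where the agent pays for each feature test. In experiments, neural actors often stop testing altogether, which has been attributed to approximation errors. We prove that this failure needs no approximation error and that longer training does not cure it. Take any imbalanced binary task with enough features, a penalty on tests, and a randomly initialized bias-free ReLU actor whose layers all follow the exact policy gradient. With high probability the actor converges to the depth-zero tree, even when one split classifies perfectly and the network can represent it. With biases and general activations, the actor does not beat the majority vote for a time exponential in a power of the number of features. Finally, we prove a permanent failure with a single feature, for actors with a bounded nonnegative last hidden layer. It holds however the hidden layers are trained, and also for sampled updates.

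## 1 Introduction

A user can audit a small DT by reading it, which is rarely possible with a neural network. The standard way to obtain one is to add splits greedily (Breiman et al., 1984), with no guarantee on the trade-off between size and accuracy.

IBMDPs (Topin et al., 2021) turn this trade-off into an RL objective. The agent sees only bounds on the features of a hidden input. It can pay to tighten a bound, or it can predict. A deterministic policy that depends only on the current bounds is a DT, so deep RL can in principle search over all trees.

Kohler et al. (2023) tested this idea on classification tasks. They proved that a tabular algorithm, Entropy Regularized Policy Iteration (ERPI), approaches the optimal return. They also observed that deep actor-critics often converge to a tree with no test, and that a neural actor fails even with an exact critic. They asked whether approximation or the gradient method itself is responsible, and their ablation pointed to approximation. Such experiments cannot tell a long plateau from a permanent failure, nor a network that cannot represent a tree from one that never finds it. We settle both points for large classes of networks.

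**Sec. 3.** With $d$ features, a multilayer perceptron that follows the exact gradient essentially ignores its input for a time $\exp(d^{\alpha})$.

**Sec. 4.** For deep ReLU networks the failure is permanent. On every imbalanced task with enough features and penalized tests, the actor converges to the majority vote. This is the main result.

**Sec. 5.** A better encoding of the input is not a general remedy. For a broad class of output layers, the collapse also occurs with one feature, whatever the hidden layers compute.

**The main message is that a neural actor can have a perfect critic, exact gradients, enough capacity and unlimited time, and still never learn a single split.**

## 2 Preliminaries

### 2.1 Iterative bounding MDPs

A task is a finitely supported distribution of examples $(\phi,Y)\in[0,1]^d\times\{-1,+1\}$. We name the classes so that the *imbalance* $r=\mathbb E[Y]$ is nonnegative. The base actions are the predictions $\mathcal A=\{+,-\}$. Predicting $\hat Y$ gives reward $Y\hat Y$ and draws a new example.

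The IBMDP keeps bounds $(\underline\phi_i,\overline\phi_i)$ on each feature, reset to $(0,1)$ for each new example. An Information-Gathering Action (IGA) selects a feature and one of $p$ evenly spaced thresholds inside its current interval. It moves one bound to that threshold, according to the value of the feature, and gives reward $\zeta\in[-1,1]$. We write $\mathcal A_I$ for the set of IGAs and $n=pd+2$ for the total number of actions. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

A *node* $o$ consists of the bounds and the *depth* $|o|$, the number of IGAs since the last prediction. The root is $o_0$, and $\Omega$ is the set of reachable nodes. As in Kohler et al. (2023), IGAs are unavailable at a maximum depth $M\ge1$. A full state $s$ is an example together with a node.

### 2.2 Learning a decision tree with an asymmetric actor-critic

The actor is a softmax $\pi(a|o)\propto e^{f(o,a)}$ over the available actions. The critic may use the full state (Pinto et al., 2018; Baisero and Amato, 2022). Let $J$ be the return from the root and $p^\pi(o)$ the normalized discounted distribution of nodes.

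Given the node, the example follows the data distribution restricted to the bounds, whatever the policy. Averaging the usual $Q$-function and advantage over this distribution defines $Q^\pi(o,a)$ and $A^\pi(o,a)$. Kohler et al. (2023, Proposition 4.2 and Lemma 5.1) give

$$G(o,a):=\frac{\partial J}{\partial f(o,a)}=H\,p^\pi(o)\,\pi(a|o)\,A^\pi(o,a),\tag{1}$$

$$J(\pi)-J(\pi')=H\sum_{o,a}p^\pi(o)\,\pi(a|o)\,A^{\pi'}(o,a).\tag{2}$$

An *episode* runs from the root to the first prediction. If $\ell$ is its number of IGAs, conditioning on the first episode gives

$$J=\zeta H+\frac{\mathbb E[\gamma^\ell(Y\hat Y-\zeta)]}{1-\gamma\,\mathbb E[\gamma^\ell]}.\tag{3}$$

The accuracy of a policy is $\Pr(\hat Y=Y)$. The *majority vote* is the depth-zero tree that predicts $+$. It has accuracy $(1+r)/2$ and return $rH$.

## 3 Neural actors with an exact critic

### 3.1 Networks and initialization

The input is the vector of bounds, with the usual first-layer scaling (Jacot et al., 2018):

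$$x(o)=(\underline\phi,\overline\phi)/\sqrt d\in\mathbb R^{2d}.$$

The actor has $L\ge2$ layers:

$$h_0=x(o),\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f(o,\cdot)=W_Lh_{L-1}+b_L .$$

We write $h(o)$ for the last hidden layer. The activation $\sigma$ is either the ReLU or a 1-Lipschitz $C^1$ function such as tanh. All parameters follow the gradient flow $\dot\theta=\nabla_\theta J$, so there is no critic error and no sampling noise. Appendix A.2 defines the flow at the kinks of the ReLU, and our results hold for every solution.

An initialization is *$K$-bounded* if the vector $W_1x(o_0)$, each column of $W_1$, the matrices $W_2,\dots,W_L$ and the biases all have Euclidean or Frobenius norm at most $K$. It is *$K$-regular* if, in addition, the rows of $W_L$ have norm at most $K/\sqrt d$ and $\|h(o_0)\|\ge1/K$.

Usual random initializations qualify. Fix $\alpha>0$ and take hidden width $m\le d^\alpha$ and zero biases. Use centered Gaussian entries of variance $1$ in $W_1$ and $2/m$ in the middle layers. Let $W_L$ be zero or have Gaussian entries of variance $2/(m+n)$. By Gaussian concentration, the norms in the first definition are $O(\sqrt m+\sqrt{\log d})$, so this initialization is $d^\alpha$-bounded with probability $1-o(1)$ as $d\to\infty$. For the ReLU it is $d^\alpha$-regular with probability at least $1-L2^{-m}-o(1)$. Here $2^{-m}$ is the probability that a whole layer is inactive at the root.

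### 3.2 Blind policies

A policy is *blind* if it uses the same logits $z\in\mathbb R^n$ at every node. Its return depends on two numbers:

$$u=\frac{e^{z_-}}{e^{z_+}+e^{z_-}},\qquad v=\frac{e^{z_+}+e^{z_-}}{\sum_ae^{z_a}} .$$

Thus $u$ is the probability that a prediction is $-$, and $v$ is the probability of predicting at a node of depth less than $M$. By (3), the return is

$$\mathcal J(u,v)=\zeta H+\big(r(1-2u)-\zeta\big)\beta(v),$$

$$\text{where}\quad\beta=\frac{\chi}{1-\gamma\chi},\qquad \chi(v)=1-(1-\gamma)\sum_{j=1}^M\gamma^{j-1}(1-v)^j .$$

On $[0,1]$, both $\beta$ and $\beta'$ lie between positive constants that depend only on $\gamma$ and $M$. Put

$$X=2r\beta(v)\,u(1-u),\qquad Z=\big(r(1-2u)-\zeta\big)\beta'(v)\,v(1-v).$$

The gradient $\bar G=\nabla_z\mathcal J$ is

$$\bar G_+=X+(1-u)Z,\qquad \bar G_-=-X+uZ,\qquad \bar G_a=-\varpi_aZ\quad(a\in\mathcal A_I),\tag{4}$$

where $\varpi$ is the softmax of $z$ restricted to the IGAs. Finally, let

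$$\omega=u(1-u)+v(1-v),\qquad \mathcal C=\{\mathcal J(u,v):u,v\in\{0,1\}\}.$$

**Lemma 3.1.** *There is $C=C(\gamma,M)$ such that, if $|f(o,a)-z_a|\le\delta\le1$ for all $o,a$, then*

1. $\operatorname{dist}(J,\mathcal C)\le C\omega$ *and* $\sum_{o,a}|G(o,a)|\le C\omega$;
2. $|J-\mathcal J(u,v)|\le C\delta\omega$ *and* $\sum_a\big|\sum_oG(o,a)-\bar G_a\big|\le C\delta\omega$.

The factor $\omega$ is essential. The signal that distinguishes nodes fades as fast as the actor commits to a blind behavior, so it does not accumulate during a plateau. Moreover, a node differs from the root in at most $M$ of the $2d$ input coordinates, so the network starts out nearly blind.

**Theorem 3.2.** *Fix $L,M,\gamma$, $r_0>0$ and $0<\alpha<1/(8L)$. The following holds for all large enough $d$. Take any task and any $\zeta$ with $\min(r,|\zeta-r|,|\zeta+r|)\ge r_0$. Start the flow from a $d^\alpha$-bounded initialization, with a trainable output bias. Then at every time $t\le\exp(d^\alpha)$, the logits of every node are within $d^{-1/6}$ of those of the root, and the accuracy is at most that of the majority vote.*

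## 4 Understanding the permanent failure of ReLU actors

Theorem 3.2 leaves open a recovery after a very long plateau. For ReLU networks without biases there is none.

**Theorem 4.1.** *Fix $L,M,p,\gamma$, a penalty $\zeta<0$ and $r_0>0$. There are $\alpha>0$ and $d_0$ with the following property. Take any task with $d\ge d_0$ features and imbalance $r\ge r_0$. Train all layers of a bias-free ReLU actor by gradient flow, from a $d^\alpha$-regular initialization. Then $J(\pi_t)<rH$ at all times, and*

$$\lim_{t\to\infty}\pi_t(+|o)=1\qquad\text{for every node }o .$$

*In particular, for the random initialization of Sec. 3.1 and any width $m\le d^\alpha$, the actor converges to the majority vote with probability at least $1-L2^{-m}-o(1)$.*

Nothing is assumed about the relation between features and labels.

**A task with a perfect split.** Let $p=1$, $\gamma=0.99$ and $\zeta=-0.2$. Suppose that $Y=+1$ exactly when $\phi_1>1/2$, and that this holds for 55% of the examples. Testing $\phi_1$ and then predicting has accuracy 100% and return $(\zeta+\gamma)/(1-\gamma^2)>39$.

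A network of width three represents this tree. It copies $\underline\phi_1,\overline\phi_1,\overline\phi_2$ through its hidden layers. It gives logit $\lambda\overline\phi_2/4$ to the test of $\phi_1$, logit $\lambda\underline\phi_1$ to $+$, logit $\lambda(\overline\phi_2-\overline\phi_1)$ to $-$, and logit $0$ to all other actions. As $\lambda\to\infty$, the policy tends to the tree.

ERPI comes within any fixed tolerance of the optimal return in $O(\log d)$ iterations (Kohler et al., 2023, Theorem 5.2). For large $d$, the ReLU actor converges to accuracy 55% and return 10.

**Why the collapse is permanent.** While the network is nearly blind, tests cost reward and do not improve predictions. The actor therefore learns to predict $+$ at once. We show that it becomes very confident while its weights are still too small to separate the nodes.

From then on, any gain requires two unlikely actions in one episode: a test and a minority prediction. A loss requires only one. The gradient is dominated by these losses, and a homogeneous network reduces them by increasing its margin at least in proportion to $\|\theta\|^L$ (Lyu and Li, 2020). The differences between nodes are at most a small multiple of $\|\theta\|^L$, so they never catch up.

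## 5 Failure for arbitrary hidden layers

One could try to avoid Theorem 4.1 with another encoding, with pretraining, or with a better optimizer for the hidden layers. We now allow all of these, and we work in discrete time.

**Actors.** Let $f_t(o,a)=\langle w_t(a),\psi_t(o)\rangle$, with $w_0=0$. The features $\psi_t$ may be any function of the task and of the past. We assume only that they lie in a polytope $\Psi$ with $N$ vertices such that

$$0<\kappa\le\langle\psi,\psi'\rangle\le1\qquad\text{for all }\psi,\psi'\in\Psi .\tag{5}$$

This covers the following actors. In each case the first coordinate gives an output bias, and the overall scale can be absorbed in the step size.

- Any network with last hidden layer $h\in[0,1]^m$, such as a sigmoid or clipped ReLU layer: $\psi=(1,h)/\sqrt{m+1}$, with $\kappa=1/(m+1)$ and $N=2^m$.
- Any network with a last tanh layer and a scaled readout: $\psi=(\sqrt2,h/\sqrt m)/\sqrt3$, with $\kappa=1/3$ and $N=2^m$.
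- A full table plus one shared bias per action: $\psi(o)=(1,\mathbf e_o)/\sqrt2$, with $\kappa=1/2$ and $N=|\Omega|$. This actor represents every softmax policy.

**Updates.** Let $\zeta<0$ and $\Delta=(1-\gamma)|\zeta|/4$. The *exact* update is

$$w_{t+1}(a)=w_t(a)+\eta\sum_op^{\pi_t}(o)\,\pi_t(a|o)\,A^{\pi_t}(o,a)\,\psi_t(o).$$

The *sampled* update draws a state with node $o_t$ and an action $a_t$ from the discounted distribution of $\pi_t$, and sets

$$w_{t+1}(a)=w_t(a)+\eta\,\hat A_t\,\big(\mathbb 1_{a_t=a}-\pi_t(a|o_t)\big)\,\psi_t(o_t).$$

We assume $|\hat A_t|\le2H$. We also assume that its mean, given the past and $(o_t,a_t)$, is within $\Delta$ of $Q^{\pi_t}(o_t,a_t)$ minus a baseline that does not depend on $a_t$. An example is a Monte Carlo return minus any full-state critic bounded by $H$.

**Tasks.** A task is *$k$-flat* if $|\mathbb E[Y\mid o]|\le\Delta/4$ at every node of depth less than $k$. On such tasks a greedy method sees almost no gain, so a global search is most needed.

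**Theorem 5.1.** *Let $j=\lceil n\log(48Hn^2/(\kappa\Delta))\rceil$, and let the task be $2j$-flat. With exact updates and any $\eta>0$:*

1. *at every step, the accuracy is at most $(1+\Delta)/2$ and $J(\pi_t)\le H\Delta$;*
2. *$\pi_t(\mathcal A_I|o_0)\to0$;*
3. *$\sum_{t\ge0}\sum_{|o|\ge2}p^{\pi_t}(o)\le n^2\big(1+16n/(\kappa\Delta\eta)\big)$.*

*With sampled updates, these statements hold simultaneously with probability at least*

$$1-nN\exp\Big(-\frac{\kappa\Delta^2}{2304\,n^2H^3\eta}\Big).$$

*On that event, almost surely only finitely many samples have depth two or more.*

The required depth is only logarithmic in $1/\kappa$, and flat tasks are typical.

**Corollary 5.2.** *Let $d=p=1$, $\gamma=1-1/(4M)$, $\zeta=-1/(4M)$ and $\kappa\ge e^{-M/13}$. Let $\phi$ be uniform on the midpoints of the $2^M$ dyadic intervals of length $2^{-M}$. As $M\to\infty$, Theorem 5.1 applies to a fraction $1-o(1)$ of all labellings. Its bound on the actor's return is $1/(16M)$, while the complete tree has accuracy 100% and return at least $1$.*

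## 6 Related work

**Decision trees with RL.** Kohler et al. (2026) relate the difficulty of learning tree policies to partial observability. Our failures occur on classification tasks, where the IBMDP reduces to a fully observable MDP. Vos and Verwer (2023) and Andriushchenko et al. (2025) optimize tree policies by combinatorial methods, to which our results do not apply.

**Convergence of policy gradient.** Tabular softmax policy gradient converges when the initial distribution covers all states (Agarwal et al., 2021; Mei et al., 2020), though it can be extremely slow (Li et al., 2021). Laroche and Tachet des Combes (2021) show that a guarantee of optimality requires infinite total update weight at every state. Theorem 5.1 shows that shared parameters can make this weight finite. Optimality results for wide networks (Wang et al., 2020; Agazzi and Lu, 2021) use coverage or regularization assumptions that we do not make.

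**Failures under function approximation.** Mei et al. (2023) and Lin et al. (2025) show that approximation error does not determine convergence. Their counterexamples are bandits with fixed linear features and chosen initial points. Zabounidis et al. (2026) study how shared weights suppress an action at states that have not yet been visited. This is the mechanism behind Sec. 5, where we prove that it lasts forever under arbitrary changes of the hidden layers. We know of no earlier result that, like Theorem 4.1, proves permanent failure for randomly initialized deep networks of finite width, trained end to end, on such a broad class of tasks.

**Techniques.** Theorem 3.2 uses a path-length argument in the style of Łojasiewicz (1984). The last step of Theorem 4.1 adapts the margin monotonicity of Lyu and Li (2020). Their argument starts once the data are fitted, and most of our proof is needed to reach the analogous regime with small weights. Theorem 5.1 keeps good logits above bad ones with high probability, as Lattimore (2026) does for bandits.

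## 7 Discussion

**Scope.** The threshold $d_0$ is large and we have not optimized it. The theorems do not cover the two-feature experiments of Kohler et al. (2023), which use $\zeta=0.5$. Sections 3 and 4 use gradient flow and the stated input scaling, and Theorem 4.1 also uses homogeneity. We do not know whether its conclusion holds for every network of Theorem 3.2.

**Beyond vanilla gradients.** All three proofs rely on the weight $p^\pi(o)\pi(a|o)$ in (1), which ERPI removes. Our results suggest that a neural version of ERPI should also be trained on nodes that its current policy avoids. Adam on the output layer, PPO clipping, natural gradients and entropy bonuses are outside our analysis.

## 8 Conclusion

We proved that neural actors can converge to depth-zero trees with no representation error, no critic error and no sampling noise. For bias-free ReLU networks this happens on every imbalanced task with enough features and penalized tests. The on-policy gradient method is therefore itself an obstacle to learning DTs in IBMDPs.

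## A Proofs

In A.1–A.3, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the fixed parameters of the statement. They do not depend on $d$, $\alpha$, the widths or the task.

### A.1 Lemma 3.1: nearly blind policies

Round $(u,v)$ to a nearest corner $(u^\circ,v^\circ)\in\{0,1\}^2$. This corner prescribes a length $\ell^\circ\in\{0,M\}$ and a prediction $\hat Y^\circ$. Suppose that $f$ is within $1$ of $z$ in the sup norm. At every node, the probabilities of stopping, of continuing, and of each class given a stop are then within a factor $e^2$ of their blind values. A union bound gives

$$\Pr\big((\ell,\hat Y)\ne(\ell^\circ,\hat Y^\circ)\big)\le e^2\big(M\min(v,1-v)+\min(u,1-u)\big)\le C\omega .$$

Let $g(Y,\ell,\hat Y)$ be bounded by $2$, and put $g^\circ=g(Y,\ell^\circ,\hat Y^\circ)$. The number $\mathbb E[g^\circ]$ does not depend on $f$.

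Given the example, the log-probability of an episode is a sum of at most $M+1$ log-softmax terms. Its first and second derivatives in $f$, along directions of sup norm at most $1$, are therefore bounded by $C$. Differentiating the finite sum $\mathbb E[g-g^\circ]$ term by term shows that this sum and its first two derivatives are $O(\omega)$.

Apply this to the two expectations in (3), whose denominator is at least $1-\gamma$. It follows that $J-\mathcal J(u^\circ,v^\circ)$ and its first two derivatives are $O(\omega)$.

The bound on the value, and on the derivative along $\operatorname{sign}G$, give claim 1. For claim 2, apply the mean value theorem on the segment from $z$ to $f$. Apply it first to $J$, and then to the derivative of $J$ along the node-independent direction $\operatorname{sign}(\sum_oG(o,a)-\bar G_a)$. $\square$

### A.2 Theorem 3.2: an exponentially long blind phase

**The flow.** A solution is a locally absolutely continuous curve on $[0,\infty)$ such that $\dot\theta=\sum_{o,a}G(o,a)D(o,a)$ almost everywhere, where $D(o,a)=\nabla_\theta f(o,a)$. For the ReLU, $D(o,\cdot)$ may be any convex combination of Jacobians obtained by backpropagation with values $\sigma'(0)\in[0,1]$.

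An absolutely continuous function has derivative zero almost everywhere on its zero set. By induction over the layers, $\dot f(o,a)=\langle D(o,a),\dot\theta\rangle$ therefore holds almost everywhere, for every such choice. Hence

$$\dot J=\|\dot\theta\|^2.\tag{6}$$

**Nodes have close inputs.** Let $K=d^\alpha$, $\varepsilon=d^{-1/3}$ and $x_0=x(o_0)$, which is a unit vector. The vector $x(o)-x_0$ has at most $M$ nonzero entries, each at most $d^{-1/2}$ in absolute value. Write

$$W_1=V+W_1(0)(I-x_0x_0^\top).$$

The second term is constant in time, so from now on $\theta$ contains $V$ in place of $W_1$. Then $\|\theta(0)\|\le CK$. Moreover $W_1x(o)=Vx(o)+e(o)$, where $e(o_0)=0$ and $\|e(o)\|\le2KM/\sqrt d\le\varepsilon$.

Put $R=\max(1,\|\theta\|)$ and $z=f(o_0,\cdot)$. Since $\sigma$ is 1-Lipschitz and $\|x(o)-x_0\|\le\varepsilon$,

$$\|h(o)-h(o_0)\|\le2\varepsilon R^{L-1},\qquad|f(o,a)-z_a|\le\delta:=2\varepsilon R^L.\tag{7}$$

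From here on, $u,v,\omega,X,Z$ and $\bar G$ refer to these root logits.

**A gradient inequality.** If $\min(u,1-u)\le r_0/4$, then $|r(1-2u)-\zeta|\ge r_0/2$. Otherwise $X\ge c$. In both cases $X+|Z|\ge c\omega$. By (4), $Z=\bar G_++\bar G_-$ and $X=u\bar G_+-(1-u)\bar G_-$. Hence $|\bar G_+|+|\bar G_-|\ge c\omega$.

As long as $R\le d^{1/(8L)}$, we have $\delta\le d^{-1/6}$. The output bias has velocity $\sum_oG(o,\cdot)$, so Lemma 3.1 gives

$$\|\dot\theta\|\ge c\omega\ge c\operatorname{dist}(J,\mathcal C).\tag{8}$$

**Path length.** Let $T=\exp(d^\alpha)$. Consider an interval $[0,t]\subseteq[0,T]$ on which $R\le d^{1/(8L)}$. Recall that $J$ is nondecreasing, $|J|\le H$ and $|\mathcal C|\le4$.

By (6) and (8), the times at which $\operatorname{dist}(J,\mathcal C)\ge1/T$ contribute to $\int\|\dot\theta\|$ at most

$$C\int_{-H}^{H}\frac{dJ}{\max(\operatorname{dist}(J,\mathcal C),1/T)}\le C\log T .$$

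During the remaining times, $J$ increases by at most $8/T$. By (6) and Cauchy–Schwarz, they contribute at most $\sqrt8$. Thus $R\le Cd^\alpha<d^{1/(8L)}$ on $[0,t]$. By continuity, this bound holds on all of $[0,T]$, and so does $\delta\le d^{-1/6}$.

Finally, for every example the probability of predicting $-$ lies in $[e^{-2\delta}u,e^{2\delta}u]$. Hence $\mathbb E[Y\mathbb 1_{\hat Y=-1}]\ge u(r-O(\delta))\ge0$, and $\mathbb E[Y\hat Y]=r-2\mathbb E[Y\mathbb 1_{\hat Y=-1}]\le r$. $\square$

### A.3 Theorem 4.1: convergence to the depth-zero tree

We keep the notation of A.2, together with (6) and (7). Assume $\alpha<1/(20L)$; Step 4 will decrease $\alpha$ further. Without biases, $\|h(o)\|$ and $\|D(o,a)\|$ are at most $CR^{L-1}$. The identity $\sigma'(y)y=\sigma(y)$, applied layer by layer, gives

$$\big|\langle\theta,D(o,a)\rangle-Lf(o,a)\big|\le\|e(o)\|\,R^{L-1}.\tag{9}$$

We first choose a small constant $c_0\le|\zeta|/4$ such that, whenever $u\le\frac12+c_0$,

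$$-\partial_u\mathcal J\ge c,\qquad\partial_v\mathcal J\ge c,\qquad Z\ge0,\qquad X+(1-2u)Z\ge c\omega .\tag{10}$$

The first three bounds hold because $r\ge r_0$ and $r(1-2u)-\zeta\ge|\zeta|/2$. The last follows for $u\le1/4$. For $u>1/4$, it holds because $X\ge c$ and $(1-2u)Z\ge-Cc_0$.

Introduce the clock $\tau=\int_0^t\omega$, and denote $d/d\tau$ by a prime. Let $h^\tau$ be the vector $h(o_0)$ at clock $\tau$, and define

$$\Lambda(\tau)=\int_0^\tau\langle h^{\tilde\tau},h^\tau\rangle\,d\tilde\tau,\qquad \Phi(\tau)=\int_0^\tau\|\theta'\|^2=\int_0^\tau\frac{J'}{\omega}.$$

The integrand of $\Lambda$ is nonnegative because ReLU outputs are nonnegative. The *first phase* is the maximal initial interval on which

$$R\le d^{1/(20L)},\qquad\tau\le d^{1/(20L)},\qquad u\le\tfrac12+c_0,\qquad\Lambda\le\log^2d .\tag{11}$$

All four inequalities are strict at $\tau=0$. Put $\xi=d^{-1/6}$. Steps 1–4 concern the first phase, during which $\delta\le\xi$.

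**Step 1: all margins are comparable.** Let $w_a$ be the row of $W_L$ for action $a$. By Lemma 3.1 and (7),

$$w_a'=\frac1\omega\sum_oG(o,a)h(o)=\frac{\bar G_a}{\omega}\,h^\tau+O(\varepsilon R^{2L-1}).\tag{12}$$

Integrate, and take the inner product with $h^\tau$. The accumulated error is $O(\varepsilon d^{3/20})=O(\xi)$, and the initial row also contributes $O(\xi)$. Thus

$$z_a(\tau)=\int_0^\tau\frac{\bar G_a}{\omega}(\tilde\tau)\,\langle h^{\tilde\tau},h^\tau\rangle\,d\tilde\tau+O(\xi).$$

By (4) and (10), we have $|\bar G_a|\le C\omega$ for all $a$, and $\bar G_+-\bar G_a\ge c\omega$ for $a\ne+$. We also have $\frac12(\bar G_++\bar G_-)-\bar G_a\ge0$ for every IGA $a$. The margins $\mu_a=z_+-z_a$ therefore satisfy

$$\|z\|_\infty\le C\Lambda+O(\xi),\qquad\mu_a\ge c\Lambda-O(\xi)\ \ (a\ne+),\qquad\mu_a\ge\tfrac12\mu_--O(\xi)\ \ (a\in\mathcal A_I).\tag{13}$$

In particular $u\le\frac12+O(\xi)$, so the third constraint in (11) is never tight.

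**Step 2: the flow points outward.** Let $\nu=\langle\theta,\theta'\rangle$ and $\bar\mu=\sum_{a\in\mathcal A_I}\varpi_a\mu_a$. By (9), (7), Lemma 3.1 and (4),

$$\nu=\frac L\omega\sum_a\bar G_az_a+O(\xi)=\frac L\omega\Big(X\mu_-+Z(\bar\mu-u\mu_-)\Big)+O(\xi).$$

The last bound in (13) gives $\bar\mu-u\mu_-\ge(1-2u)\bar\mu-O(\xi)$. If $u\le1/2$, then (10) and (13) yield

$$\nu\ge c\Lambda-O(\xi).\tag{14}$$

If $u>1/2$, then $\mu_-<0$. By (13), both $\Lambda$ and $\|z\|_\infty$ are then $O(\xi)$, and (14) holds as well.

**Step 3: the margin controls $\Phi$.** We show that

$$\Phi(\tau)\le C\Lambda(\tau)+O(\xi).\tag{15}$$

We first claim that $\Lambda(\tilde\tau)\le C(1+\Lambda(\tau))$ for all $\tilde\tau\le\tau$. If this failed for a large enough $C$, then by (13) every margin at $\tilde\tau$ would exceed every margin at $\tau$ by $2$.

The log-odds of $u$ is $-\mu_-$. The log-odds of $v$ is

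$$\log(1+e^{-\mu_-})-\log\sum_{a\in\mathcal A_I}e^{-\mu_a},$$

and its first term lies in $[0,1]$. So at $\tilde\tau$ the log-odds of $u$ would be lower, and that of $v$ higher, by at least $1$.

Two numbers whose log-odds differ by at least $1$ differ by at least $y(1-y)/2$, where $y$ is either of them. By (10), $\mathcal J$ at $\tilde\tau$ would exceed $\mathcal J$ at $\tau$ by $c(\omega(\tilde\tau)+\omega(\tau))$. Since $|J-\mathcal J|\le C\xi\omega$ at both times, this contradicts the monotonicity of $J$. The claim follows.

Throughout $[0,\tau]$ we now have $\omega\ge u(1-u)\ge c\,e^{-C\Lambda(\tau)}$. We also have $\omega\ge c\operatorname{dist}(J,\mathcal C)$. Hence

$$\Phi(\tau)\le C\int_{-H}^H\frac{dJ}{\max(\operatorname{dist}(J,\mathcal C),\,e^{-C\Lambda(\tau)})}\le C(1+\Lambda(\tau)).$$

This proves (15) when $\Lambda(\tau)\ge1$.

When $\Lambda(\tau)<1$, we have $\omega\ge c$ on $[0,\tau]$, so $\Phi(\tau)\le C(J(\tau)-J(0))$. By (1), $J$ is Lipschitz in the sup norm of the logits. By (7) and (13), the logits at clocks $0$ and $\tau$ differ by at most $C\Lambda(\tau)+O(\xi)$. This proves (15) in the remaining case.

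**Step 4: the weights stay small.** Lemma 3.1 gives $\|\theta'\|\le CR^{L-1}$. Let $\tau_0=cK^{-2L}$ with $c$ small. On $[0,\tau_0]$ we then have $R\le CK$, $\|h^\tau\|\ge1/(2K)$ and $\Lambda\le C$. So the first phase lasts beyond $\tau_0$.

Since $\bar G_+\ge c\omega$, (12) gives $\|w_+'\|\ge c/K$ on $[0,\tau_0]$. Therefore $\Phi(\tau_0)\ge cK^{-2L-2}$. As $(2L+2)\alpha<1/6$, we have $\xi=o(\Phi(\tau_0))$.

For $\tau\ge\tau_0$, (14) and (15) now give $\nu\ge c\Phi$. By Cauchy–Schwarz,

$$\Phi'=\|\theta'\|^2\ge\frac{\nu^2}{\|\theta\|^2}=\nu\,(\log\|\theta\|)'\ge c\,\Phi\,(\log\|\theta\|)'.$$

Hence $\|\theta\|\le CK(\Phi/\Phi(\tau_0))^{C}$, where $\Phi\le C\log^2d$ by (15). Also $(\|\theta\|^2)'=2\nu\ge c\,\Phi(\tau_0)$, which bounds $\tau$ in terms of $\|\theta\|$. Together,

$$\max(R,\tau)\le(K\log d)^{C_1}$$

for a constant $C_1$ that does not depend on $\alpha$. Choose $\alpha$ with $C_1\alpha<1/(20L)$. The first two constraints in (11) are then never tight.

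During the first phase $\omega\ge c\,e^{-C\log^2d}$, and $\tau$ is bounded. So the phase ends at a finite time $t_1$, necessarily with $\Lambda=\log^2d$.

Let $\rho=1-\pi(+|o_0)$ and $P=\log(1/\rho)$. By (13) and $n=pd+2$, there is $c_1>0$ such that at time $t_1$

$$P\ge c_1\log^2d,\qquad R^L\le d^{1/20}.$$

**Step 5: the actor never recovers.** We return to the time variable $t$. Consider the maximal interval starting at $t_1$ on which

$$P\ge\tfrac{c_1}{2}\log^2d,\qquad R^L\le d^{1/6}P.\tag{16}$$

On this interval all root margins are at least $P-1$, and (7) gives $\delta\le2d^{-1/6}P$. Therefore

$$q:=\max_o\big(1-\pi(+|o)\big)\le n\,e^{-P+1+2\delta}\le e^{-P/2}.\tag{17}$$

In particular $q\,d^{1/6}P=o(1)$ as $d\to\infty$, uniformly on the interval.

Let $\pi^+$ predict $+$ at every node, and put $\Delta_a=-A^{\pi^+}(o_0,a)$. Then $\Delta_-=2r$, and $\Delta_a=r-\zeta$ for every IGA. The nodes other than the root have total mass at most $M\rho$ under $p^\pi$. So (2) gives

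$$F:=rH-J=H\,p^\pi(o_0)\sum_{a\ne+}\pi(a|o_0)\Delta_a+O(\rho q).$$

Since $1\le Hp^\pi(o_0)\le H$, it follows that $c\rho\le F\le C\rho$.

The policies $\pi$ and $\pi^+$ differ with probability at most $q$ at each step. Hence $A^\pi(o_0,a)=-\Delta_a+O(q)$ for $a\ne+$. By (1), the numbers $-G(o_0,a)$ for $a\ne+$ are positive and sum to $F(1+O(q))$. Since $\sum_aG(o,a)=0$ at every node, (1) also gives $\sum_{o\ne o_0}\sum_a|G(o,a)|\le C\rho q$.

The right side of (9) vanishes at the root. Thus

$$\langle\theta,\dot\theta\rangle=L\sum_{a\ne+}\big(-G(o_0,a)\big)\mu_a+O(\rho qR^L)\ge LF(P-2).$$

Let $S=\log(1/F)-C_2$, with the constant $C_2$ chosen so that $P-C\le S\le P-2$. By (6) and Cauchy–Schwarz,

$$\dot S=\frac{\|\dot\theta\|^2}{F}\ge\frac{\langle\theta,\dot\theta\rangle^2}{F\|\theta\|^2}\ge LS\,\frac{d}{dt}\log\|\theta\|.\tag{18}$$

So both $S$ and $S/\|\theta\|^L$ are nondecreasing. It follows that $P\ge c_1\log^2d-C$ and $R^L\le d^{1/20}P$. Neither inequality in (16) is ever tight, so (16) holds for all $t\ge t_1$. In particular $F>0$ forever, and by monotonicity $J<rH$ at all times.

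Finally, (18) gives $\dot S\ge L^2FS^2/\|\theta\|^2$. If $S$ were bounded, then $\|\theta\|$ and $1/F$ would be bounded too. Then $\dot S$ would be bounded below by a positive constant, a contradiction. So $P\to\infty$, and $q\to0$ by (17). $\square$

### A.4 Theorem 5.1: finite exploration

Put $q=1-1/n$, $\epsilon_0=\Delta/(16H)$ and $b=\kappa\Delta/(8n)$. The choice of $j$ gives

$$q^j\le\frac{\kappa\Delta}{48Hn^2}\le\frac\Delta2.$$

Write $\rho_t(o)=\pi_t(\mathcal A_I|o)$, $y_t=p^{\pi_t}(o_0)\rho_t(o_0)$ and $\tau_t=\sum_{t'<t}y_{t'}$. For an IGA $a$ and $\psi\in\Psi$, define

$$\mu_t(a,\psi)=\big\langle\tfrac12(w_t(+)+w_t(-))-w_t(a),\ \psi\big\rangle .$$

We prove that, for all $t$, $a$ and $\psi$,

$$\mu_t(a,\psi)\ge\tfrac12b\eta\tau_t-\epsilon_0 .\tag{19}$$

By linearity it suffices to consider the vertices of $\Psi$. Suppose that (19) holds at step $t$, and drop the index $t$. The AM–GM inequality gives, at every node and for every IGA $a$,

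$$\pi(a|o)\le\tfrac12\,e^{\epsilon_0-b\eta\tau/2}\,\pi(\mathcal A|o).\tag{20}$$

In particular $\pi(\mathcal A|o)\ge1/n$, that is, $\rho(o)\le q$. A node of depth $i+1$ is entered only by an IGA at depth $i$, so

$$\sum_{|o|=i}p^\pi(o)\rho(o)\le y\,q^i.\tag{21}$$

**Step 1: tests are bad at depths below $j$.** Condition on the node at which the episode ends. Flatness gives

$$\mathbb E[\gamma^\ell(Y\hat Y-\zeta)]\ge(|\zeta|-\Delta/4)\,\mathbb E[\gamma^\ell]-\mathbb E[\gamma^\ell\mathbb 1_{\ell\ge2j}].$$

The functions $\gamma^\ell$ and $\mathbb 1_{\ell\ge2j}$ are monotone in opposite directions, so the last expectation is at most $q^{2j}\mathbb E[\gamma^\ell]$. The right side is therefore nonnegative, and (3) gives $J\ge\zeta H$.

Let $|o|<j$, let $k\in\{-1,+1\}$ be a prediction and let $a$ be an available IGA. Consider the rest of an episode that takes $a$ at $o$, and let $\ell\ge1$ count its IGAs. Then

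$$Q^\pi(o,k)-Q^\pi(o,a)=k\,\mathbb E[Y\mid o]-\mathbb E[\gamma^\ell Y\hat Y]+\mathbb E[1-\gamma^\ell]\,(\gamma J-\zeta H).$$

The last term is at least $(1-\gamma)|\zeta|=4\Delta$. The episode reaches depth $2j$ with probability at most $q^j$. So the first two terms total at least $-\Delta/2-q^j\ge-\Delta$, and the difference is at least $3\Delta$.

Let $\hat Q(o,\cdot)$ be the conditional mean of $\hat A_t$, or $Q^\pi(o,\cdot)$ for exact updates. Put $B(o,a)=\hat Q(o,a)-\sum_{a'}\pi(a'|o)\hat Q(o,a')$. Then $|B|\le4H$ everywhere, and $B(o,k)-B(o,a)\ge\Delta$ when $|o|<j$.

**Step 2: margins have a positive drift.** Let $I$ be the increment of $\mu(a,\psi)$. Its conditional mean is $\eta\sum_op^\pi(o)U(o)\langle\psi_t(o),\psi\rangle$, where

$$U(o)=\tfrac12\pi(\mathcal A|o)\bar B-\pi(a|o)B(o,a)$$

and $\bar B$ is the $\pi$-weighted average of $B(o,\cdot)$ over the two predictions. As $B(o,\cdot)$ has mean zero under $\pi$, we have $|U(o)|\le6H\rho(o)$ at every node.

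Now let $|o|<j$. Step 1 and the zero mean give $\bar B\ge\Delta\rho(o)$. If $B(o,a)\le0$, it follows that $U(o)\ge\Delta\rho(o)/(2n)$. Otherwise, (20) gives

$$U(o)\ge\tfrac12\pi(\mathcal A|o)\big(\bar B-e^{\epsilon_0}B(o,a)\big)\ge\frac{\Delta-8H\epsilon_0}{2n}=\frac{\Delta}{4n}.$$

In both cases $U(o)\ge\Delta\rho(o)/(4n)$. Keep the contribution of the root, discard the other nodes of depth less than $j$, and bound the rest by (21). Using (5),

$$\mathbb E[I]\ge\eta y\Big(\frac{\kappa\Delta}{4n}-6Hn\,q^j\Big)\ge b\eta y .\tag{22}$$

For exact updates, this proves (19) by induction.

**Step 3: sampling noise.** For sampled updates, $I$ equals $\eta\hat A_t\langle\psi_t(o_t),\psi\rangle$ times the variable $-\frac12\mathbb 1_{a_t\in\mathcal A_I}-\mathbb 1_{a_t=a}$, centered given $o_t$. Hence $|I|\le3H\eta$, and (21) gives $\mathbb E[I^2]\le9H^2\eta^2ny$.

Let $\lambda=b/(18H^2n\eta)$, so that $\lambda|I|\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with (22),

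$$\mathbb E[e^{-\lambda I}]\le e^{-\lambda b\eta y/2}.$$

So $\exp\big(-\lambda(\mu_t(a,\psi)-b\eta\tau_t/2)\big)$, stopped when (19) first fails for some pair, is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality and a union bound over IGAs and vertices. The probability that (19) ever fails is at most $nNe^{-\lambda\epsilon_0}$, which is the stated bound.

**Step 4: conclusions.** Suppose that (19) holds at all steps. By flatness, both $\mathbb E[Y\hat Y]$ and $\mathbb E[\gamma^\ell Y\hat Y]$ are at most $\Delta/4+q^{2j}\le\Delta$. Since $\zeta<0$, claim 1 follows.

By (20), $\max_o\rho_t(o)\le n\,e^{-b\eta\tau_t/2}$. If $\tau_t\to\infty$, this gives claim 2. Otherwise $y_t\to0$, and claim 2 follows from $p^{\pi_t}(o_0)\ge1-\gamma$.

Arguing as for (21),

$$\sum_{|o|\ge2}p^{\pi_t}(o)\le n\,y_t\max_o\rho_t(o)\le n^2y_t\,e^{-b\eta\tau_t/2}.$$

Since $y_t=\tau_{t+1}-\tau_t\le1$, comparison with an integral gives $\sum_ty_te^{-b\eta\tau_t/2}\le1+2/(b\eta)$. This is claim 3. The last statement of the theorem follows from the conditional Borel–Cantelli lemma. $\square$

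### A.5 Corollary 5.2: random labels

Here $n=3$, $H=4M$ and $\Delta=1/(64M^2)$. Hence $2j\le6M/13+O(\log M)\le M/2$ for large $M$.

There are fewer than $2^M$ nodes of depth less than $M/2$, and each contains at least $2^{M/2}$ examples. By Hoeffding's inequality, a uniformly random labelling fails to be $2j$-flat with probability at most $2^{M+1}\exp(-2^{M/2}\Delta^2/32)=o(1)$. For the other labellings, Theorem 5.1 bounds the return by $H\Delta=1/(16M)$.

The complete tree isolates every example. Its return is

$$\frac{\zeta H(1-\gamma^M)+\gamma^M}{1-\gamma^{M+1}}\ge\frac{-1/4+3/4}{(M+1)/(4M)}\ge1.\qquad\square$$
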